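# Large Dense Subgraphs in a Stream of Edges: the Space Needed for Detection and for Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph with $n$ nodes and at most $m$ edges is read in one pass. We want to decide whether some $k$ nodes induce average degree at least $d$, or all sets of $k$ nodes induce average degree below $(1-\varepsilon)d$. We show that $\tilde O(m/(\varepsilon^4d^2))$ bits suffice, for every graph and all values of the parameters. This is optimal up to logarithmic factors when the density $\gamma=d/(k-1)$ is at most $0.9$, $m\ge 4kd$, $n\ge 2m/d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0\ln^{-6}(e/\gamma)$, for an absolute constant $\varepsilon_0$. In the same range, reconstructing the subgraph takes $\tilde\Theta(m/(\varepsilon^2d))$ bits. The algorithm rests on a sampling theorem: in any graph, the density of the densest $k$-subgraph survives node sampling, within a factor $1\pm\varepsilon$, until its average degree drops to $\tilde O(\varepsilon^{-2})$. For $m=O(n\log n)$, $k=\Theta(\sqrt n)$ and constant $\gamma,\varepsilon$, detection takes polylogarithmic space in the worst case.

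## 1 Introduction

Mathieu and de Rougemont [MR20] ask which communities of a social graph can be seen in one pass and sublinear space. They consider graphs with $O(n\log n)$ edges and communities of $\delta\sqrt n$ nodes with constant density, and they keep a Reservoir of $O(\sqrt n\log n)$ random edges. Their guarantees for rejection and for reconstruction assume a random power law graph. We study both tasks on arbitrary graphs, for communities of any size and density.

**Large dense subgraphs.** Let $E[S]$ be the set of edges inside $S$. We call $S$ a *$\gamma$-clique* if $|E[S]|\ge\gamma\binom{|S|}{2}$. We replace the assumption of a random input by a gap in density.

**Definition 1.** Let $2\le k\le n$, $0<\gamma\le 1$, $0<\varepsilon<1$ and $d=\gamma(k-1)$. The input is a simple graph with $n$ nodes and at most $m$ edges, in arbitrary order.

- *Detection:* accept if there is a $\gamma$-clique of size $k$, and reject if there is no $(1-\varepsilon)\gamma$-clique of size $k$.
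- *Reconstruction:* given that there is a $\gamma$-clique of size $k$, output a $(1-\varepsilon)\gamma$-clique of size $k$.

An algorithm knows the parameters, makes one pass, and must succeed with probability $2/3$.

**Static results.** Let $p=\min(1,1/(\varepsilon^2d))$. Up to logarithmic factors, we obtain the following space bounds.

| Task | Space | Method |
|---|---|---|
| Detection (Theorems 2 and 3) | $p^2m$ | sample the nodes at rate $p$ |
| Reconstruction (Theorem 4) | $pm$ | sample the edges at rate $p$ |

The upper bounds always hold; the one for reconstruction is standard. The lower bounds assume $\gamma\le0.9$, $m\ge4kd$, $n\ge2m/d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$. The one for detection also assumes $\varepsilon\le\varepsilon_0\ln^{-6}(e/\gamma)$. In this range the exponents of all four parameters $m,k,\gamma,\varepsilon$ are therefore determined.

In the regime of [MR20], with a constant gap, detection needs only $O(\log^2n\,(\log\log n)^4)$ bits on every graph (Corollary 1). Reconstruction needs $\Omega(\sqrt n\log n)$ bits when $m=\Theta(n\log n)$, $\gamma\le0.9$ and the gap is small. So the Reservoir has essentially the right size for finding a community, but detecting one is exponentially cheaper.

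**Methods.** A random subset of a dense set is dense. Theorem 1 proves the converse: node sampling does not create dense subgraphs. Its error depends on the rest of the graph only through logarithms, even when the dense set holds a vanishing fraction of the edges. For the lower bounds, the first part of the stream superposes about $\varepsilon^{-2}$ hidden communities on the same nodes. The second part selects one of them and tests it with a sparse random graph.

**Dynamic results.** The detection algorithm extends to sliding windows and to edge deletions (Corollary 2).

**Plan of the paper.** Section 2 reviews earlier work and tools. Section 3 proves the sampling theorem, and Section 4 gives the detection algorithm. Section 5 proves its optimality. Section 6 treats reconstruction, and Section 7 treats dynamic graphs.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. The notation $\tilde O$ hides factors polylogarithmic in $n/(\gamma\varepsilon)$. For real $k\ge1$, put
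$$d_k(G)=\frac2k\max_{|S|\le k}|E[S]|.$$
Detection must separate $d_k(G)\ge d$ from $d_k(G)<(1-\varepsilon)d$.

### 2.1 Dense subgraphs in streams

Without a size constraint, edge sampling finds a $(1-\varepsilon)$-approximate densest subgraph in space $\tilde O(n/\varepsilon^2)$ [MTVV15, EHW16], and linear space is necessary [BKV12]. Separating clique number $k$ from clique number $k'$ takes space $\tilde O(mk'^2/k^2)$, and $\Omega(m/k^2)$ is necessary [HSSW12, BLSVY18]. Those algorithms need the negative instances to have no small clique, which Definition 1 does not guarantee. Recent lower bounds concern planted dense subgraphs [GHPS26] and the task of outputting a near-optimal cut or densest subgraph [LNSW26].

Section 5 of [MR20] states an $\Omega(\sqrt n)$ lower bound for detection. The graph in that reduction has $nq$ nodes and a clique of size $q=\delta\sqrt n$, so $n$ is not its number of nodes. In our notation the reduction gives $\Omega(m/k^2)$, which is consistent with Corollary 1.

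### 2.2 Sampling nodes

Testing cliques on a random induced subgraph goes back to [GGR98]. Blais and Seth [BS23] obtain the nearly optimal sample size for $\gamma=1$. Seth [S25] allows positive instances to miss some edges, provided that negative instances miss polylogarithmically more. Neither result covers a general density $\gamma$.

For Max-Cut and other problems without a size constraint, see [BHHS11] and the optimal bounds of Bender and Krauthgamer [BK26] and Bei and Wu [BW26]. Their errors are measured against the whole graph, and can be much larger than the number of edges in any $k$-set. We use the minimax comparison of [BK26] and repeated halving as in [BW26]. We replace their contraction step, which is where the whole graph enters.

### 2.3 Probabilistic tools

We use the following matrix Chernoff bound [T15, Theorem 5.1.1]. If $Z_r$ are independent positive semidefinite $K\times K$ matrices of norm at most $t$, then
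$$\mathbb E\Big\|\sum_rZ_r\Big\|\le(e-1)\Big\|\sum_r\mathbb EZ_r\Big\|+t\ln K.\tag{1}$$
The next standard fact lets us store a sample of nodes implicitly.

**Lemma 1.** *Let $U$ be a random subset of an $n$-set whose indicators are $s$-wise independent with mean $p$. Its law is within total variation distance $(2epn/s)^s$ of the fully independent law.*

*Proof.* Let $|T|=a<s$. Under both laws, $\Pr[U=T]$ lies between the inclusion–exclusion sums of orders $s-a-1$ and $s-a$. These sums are the same for both laws and differ by $\binom{n-a}{s-a}p^s$. Also $\Pr[|U|\ge s]\le\binom nsp^s$. The distance is therefore at most $\sum_{a\le s}\binom na\binom{n-a}{s-a}p^s=2^s\binom nsp^s$. ∎

## 3 Dense subgraphs of a random induced subgraph

Let $\Lambda(n,k)=\ln(e+n/k)\ln(e+n)$.

**Theorem 1.** *Let $G$ be any graph with $n$ nodes. Let $k$ and $J\ge0$ be integers, let $p=2^{-J}$, and assume $pk\ge1$. Let $U$ contain each node independently with probability $p$. With $\Lambda=\Lambda(pn,pk)$,*
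$$\mathbb E\,\big|d_{pk}(G[U])-p\,d_k(G)\big|\le C\Big(\sqrt{p\,d_k(G)\,\Lambda}+\Lambda\Big).$$

We first treat $p=1/2$ for a fractional relaxation, and then iterate. Let $A$ be the adjacency matrix. For real $k>0$, put
$$P=\Big\{x\in[0,1]^V:\sum_vx_v\le k\Big\},\qquad\Phi=\Phi(G,k)=\max_{x\in P}x^TAx.$$
Clearly $k\,d_k(G)\le\Phi\le k^2$. For integer $k$ we also have
$$\Phi\le k\,(d_k(G)+1).\tag{2}$$
This is immediate if $n\le k$. Otherwise $x^T(A+I)x$ has a maximizer in $P$ with $\sum x_v=k$. The function is convex in every direction $e_u-e_v$, so the maximizer can be made integral, and (2) follows.

### 3.1 Reduction to a signed sum

Let $Y=\{y\in[0,2]^V:\sum_v y_v\le k\}$. To each $y\in Y$ we associate three objects:

- the vector $h=Ay$;
- the least $\tau\ge0$ such that at most $k$ coordinates of $h$ exceed $\tau$;
- the set $S=\{i:h_i>\tau\}$.

Both $h_i$ and $\tau$ lie in $[0,k]$, and filling the largest coordinates first gives
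$$\max_{x\in P}x^Th=k\tau+\sum_{i\in S}(h_i-\tau).\tag{3}$$

**Lemma 2.** *(a) For each $y\in Y$, we have $\sum_{i\in S}h_i\le4\Phi$ and $k\tau\le4\Phi$.*

*(b) Let $\sigma\in\{\pm1\}^V$ and $U=\{i:\sigma_i=1\}$. There is $y\in Y$ such that*
$$4\Phi(G[U],k/2)\le\Phi+2\sum_{i\in S}\sigma_i(h_i-\tau).$$

*Proof.* (a) For $x\in P$ we have $(x+y/2)/2\in P$. Hence $x^Th\le(x+y/2)^TA(x+y/2)\le4\Phi$. Apply (3).

(b) The left side equals $z^TAz$ for some $z$ with $0\le z_i\le1+\sigma_i$ and $\sum z_i\le k$. By the minimax theorem, there are $x\in P$ and $y\in Y$ with
$$\max_{y'\in Y}y'^TA(z-x)=\min_{x'\in P}y^TA(z-x').$$
Taking $y'=(z+x)/2$ gives
$$z^TAz-x^TAx\le2\Big(z^Th-\max_{x'\in P}x'^Th\Big).$$
Now use $x^TAx\le\Phi$, equation (3), and $z^Th\le k\tau+\sum_{i\in S}(1+\sigma_i)(h_i-\tau)$. ∎

### 3.2 Fingerprints at all scales

The set $S$ depends on $\sigma$. We describe it in stages, so that nodes far above the threshold are identified with few bits. The descriptions play the role of the fingerprints of [BS23]. They come from multiplicative updates [L88], with one entropy budget shared by all scales. Such a shared budget is also used in [BIK26], for restricted isometries.

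Put $r_j=2^{-j}\sqrt k$ and $L_0=\ln(e+n/k)$.

**Lemma 3.** *To each $y\in Y$ one can associate words $f_1,f_2,\dots$ of fixed prefix-free binary codes, and sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S$, such that:*

1. *$S_j$ is determined by $f_1,\dots,f_j$;*
2. *$\sqrt{h_i}-\sqrt\tau\le3r_j$ for all $j\ge0$ and $i\in S\setminus S_j$;*
3. *$\sum_jr_j^2|f_j|\le Ck\Lambda(n,k)$.*

*Proof.* We maintain a positive vector $w$, initially $w_v=k/n$. Phase $j=1,2,\dots$ repeats the following step as long as some node $i$ has $|\sqrt{(Aw)_i}-\sqrt{h_i}|>r_j$. Multiply $w$ on the neighbors of $i$ by the factor that moves $\sqrt{(Aw)_i}$ by exactly $r_j$ towards $\sqrt{h_i}$. Such a node is not isolated, and the factor is positive.

Consider the potential
$$\Psi=\sum_v\big(y_v\ln(y_v/w_v)-y_v+w_v\big)\ge0.$$
Initially $\Psi\le3kL_0$, since $y_v\le2$. Suppose that a step changes $(Aw)_i$ from $g$ to $g'$. As $g'$ lies between $g$ and $h_i$, the potential drops by
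$$h_i\ln\frac{g'}g-g'+g\ \ge\ g'\ln\frac{g'}g-g'+g\ \ge\ (\sqrt{g'}-\sqrt g)^2=r_j^2.$$
The second inequality is $\ln u\le u-1$ at $u=\sqrt{g/g'}$. If phase $j$ has $n_j$ steps, we get $\sum_jn_jr_j^2\le3kL_0$.

The word $f_j$ lists the nodes and directions of these steps, followed by the integer $a_j=\lceil\sqrt\tau/r_j\rceil\le2^j$. Its length is at most $C(n_j\ln(e+n)+j)$, which proves property 3.

The words $f_1,\dots,f_j$ determine $w$ at the end of phase $j$. With this $w$, set
$$S_j=S_{j-1}\cup\{i:\sqrt{(Aw)_i}>(a_j+1)r_j\}.$$
An added node has $\sqrt{h_i}>a_jr_j\ge\sqrt\tau$, so it lies in $S$. A node outside $S_j$ has $\sqrt{h_i}\le(a_j+2)r_j\le\sqrt\tau+3r_j$. For $j=0$, property 2 follows from $h_i\le k$. ∎

### 3.3 Sampling half of the nodes

**Lemma 4.** *If $U$ is a uniform random subset of $V$, then*
$$4\,\mathbb E\,\Phi(G[U],k/2)\le\Phi+C\sqrt{k\,\Lambda(n,k)\,\Phi}.$$

*Proof.* Choose $y=y(\sigma)$ by Lemma 2(b) and apply Lemma 3. There are finitely many $\sigma$. By property 2, some finite number of phases therefore gives $S_j=S$ for all of them.

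We reveal $f_1$, then the signs on $S_1$ one at a time, then $f_2$, then the signs on $S_2\setminus S_1$, and so on. Formally, order the pairs $(j,i)$ lexicographically, and let $\chi_{ji}$ indicate that $i\in S_j\setminus S_{j-1}$. Let $\mathcal F_{ji}$ be generated by $f_1,\dots,f_j$ and all earlier values $\chi_{j'i'}\sigma_{i'}$. Define
$$b_{ji}=\mathbb E[\chi_{ji}\sigma_i\mid\mathcal F_{ji}],\qquad\xi_{ji}=\chi_{ji}\sigma_i-b_{ji}.$$
The variable $\chi_{ji}$ is $\mathcal F_{ji}$-measurable, and the $\xi_{ji}$ are martingale differences. We bound the three terms of
$$\sum_{i\in S}\sigma_i(h_i-\tau)=\sum_{j,i}b_{ji}(h_i-\tau)+\sum_{j,i}\xi_{ji}h_i-\tau\sum_{j,i}\xi_{ji}.$$

*First term.* Let $H_j$ be the entropy of $(f_1,\dots,f_j)$, in nats. Given these words, the order in which $S_j$ is revealed is fixed. Extend it to an order of $V$ and apply the chain rule. A sign of mean $b$ has entropy at most $\ln2-b^2/2$, so
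$$n\ln2-H_j\le H(\sigma\mid f_1,\dots,f_j)\le n\ln2-\frac12\sum_i\mathbb E\,b_{ji}^2.$$
The codes are prefix-free, so $H_j\le\sum_{l\le j}\mathbb E|f_l|$. Property 3 then gives
$$\sum_{j,i}r_j^2\,\mathbb E\,b_{ji}^2\le2\sum_jr_j^2H_j\le Ck\Lambda(n,k).$$
If $\chi_{ji}=1$, property 2 gives $0<h_i-\tau\le12r_j\sqrt{h_i}$. By Cauchy–Schwarz and Lemma 2(a), the first term has expectation at most $C\sqrt{k\Lambda(n,k)\Phi}$.

*Second term.* It equals $\sum_vy_vM_v$, where $M_v=\sum_{j,i}A_{vi}\xi_{ji}$. Let $\deg_S(v)$ be the number of neighbors of $v$ in $S$. For $\eta>0$, put $Z_v=\eta M_v-\eta^2\deg_S(v)/2$. Hoeffding's lemma, applied at each step, gives $\mathbb E\,e^{Z_v}\le1$. Therefore
$$\mathbb E\sum_vy_vZ_v\le kL_0+2\sum_v\mathbb E\,e^{Z_v-L_0}\le3kL_0.$$
Moreover $\sum_vy_v\deg_S(v)=\sum_{i\in S}h_i\le4\Phi$. The second term thus has expectation at most $3kL_0/\eta+2\eta\Phi$. Optimizing $\eta$ gives $C\sqrt{kL_0\Phi}$.

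*Third term.* We have $\tau\le4\Phi/k$ and $\mathbb E(\sum\xi_{ji})^2\le\mathbb E|S|\le k$. The expectation is at most $4\Phi/\sqrt k\le4\sqrt{k\Phi}$. ∎

### 3.4 Proof of Theorem 1

Write $D=d_k(G)$ and $\hat D=d_{pk}(G[U])$.

*Upper bound.* Obtain $U$ by $J$ successive halvings. Let $G_i$ be the graph after $i$ of them, and $N_i$ its number of nodes. Put $k_i=2^{-i}k$ and $\phi_i=4^i\,\mathbb E\,\Phi(G_i,k_i)$.

For all $a\ge0$ we have $\Lambda(an,k)\le C(1+a)\Lambda(n,k)$. Hence
$$\mathbb E\,\Lambda(N_i,k_i)\le C\Lambda(2^{-i}n,k_i)\le C(1+J-i)\Lambda.$$
Lemma 4 and Cauchy–Schwarz give
$$\sqrt{\phi_{i+1}}\le\sqrt{\phi_i}+C\sqrt{2^ik(1+J-i)\Lambda}.$$
Summing over $i$, we get $\sqrt{\phi_J}\le\sqrt\Phi+C\sqrt{k\Lambda/p}$. With (2),
$$\mathbb E\hat D\le p\phi_J/k\le pD+C(\sqrt{pD\Lambda}+\Lambda).$$

*Lower bound.* Let $S$ attain $D$, and put $X=2|E[S\cap U]|/(pk)$. Its mean is $pD$. Disjoint edges survive independently, so
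$$\operatorname{Var}X\le\frac4{p^2k^2}\Big(p^2|E[S]|+p^3\sum_{v\in S}\deg_S(v)^2\Big)\le6pD.$$
If $|S\cap U|>pk$, keep $\lfloor pk\rfloor$ of its nodes at random. This shows that $\hat D\ge(1-\zeta)X$, where
$$\zeta=\min\Big(1,\ \frac{2(|S\cap U|-pk)_++2}{pk}\Big),\qquad\mathbb E\zeta\le\frac4{\sqrt{pk}}.$$
Thus $(pD-\hat D)_+\le|pD-X|+pD\zeta$. Since $D\le k$, this has expectation at most $C\sqrt{pD}$. The identity $|u|=u+2(-u)_+$, at $u=\hat D-pD$, completes the proof. ∎

## 4 Existence of a large dense subgraph

We may assume $m\ge kd/2$, since otherwise we can reject at once. Let $\lambda=\ln(e+m/(\varepsilon d^2))$, and let $C_0$ be a large constant.

> **Algorithm Detect**
> - Let $p$ be the least power of two with $p\ge C_0\lambda^2/(\varepsilon^2d)$. If $p\ge1$, store the graph and answer exactly.
> - Let $s=\lceil100p^2m\rceil$. Choose a set $U$ of nodes with $s$-wise independent indicators of mean $p$.
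> - Store the edges with both ends in $U$. Reject if there are more than $s$.
> - Accept if and only if $d_{pk}(G[U])\ge(1-\varepsilon/2)pd$.

**Theorem 2.** *For all parameters and all graphs, Algorithm Detect solves detection using*
$$O\Big(\min\Big\{m,\ \frac{m\lambda^4}{\varepsilon^4d^2}\Big\}\log n\Big)\text{ bits.}$$

*Proof.* Assume $p<1$. The set $U$ is specified by a random polynomial of degree less than $s$ over a binary field of size $\Theta(n)$. The last step enumerates sets of endpoints of stored edges. The space is therefore $O(s\log n)$.

Call a node *light* if its degree is below $\varepsilon d/100$. Let $G'$ be the graph induced by the other nodes. It has $n'\le200m/(\varepsilon d)$ nodes, and
$$d_k(G)-0.02\,\varepsilon d\le d_k(G')\le d_k(G).$$
We use three events.

*The sample fits.* By Markov's inequality, $G[U]$ has at most $s$ edges with probability at least $0.99$.

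*The sample of $G'$ is accurate.* Since $m\ge d^2/2$, we have $\ln(1/\varepsilon)=O(\lambda)$. Hence $\Lambda(pn',pk)=O(\lambda^2\ln C_0)$, which is an arbitrarily small multiple of $\varepsilon^2pd$ when $C_0$ is large. Also $pn'\le s/100$, so Lemma 1 lets us treat the sample of $G'$ as independent, at a cost of $0.01$ in probability. By Theorem 1 and Markov's inequality, with probability at least $0.98$,
$$|d_{pk}(G'[U])-p\,d_k(G')|\le0.1\,\varepsilon p\max(d,d_k(G')).$$

*Light nodes contribute little.* Let $q=\lceil0.06\,\varepsilon pd\rceil$, and note that $q+2\le s$. Call a sampled edge *bad* if it has a light endpoint with more than $q$ neighbors in $U$. The expected number of bad edges is at most
$$2mp^2\Big(\frac{e\,\varepsilon pd}{100q}\Big)^q\le2mp^2\,2^{-q}\le10^{-4}\varepsilon p^2kd,$$
because $q\ge0.06\,C_0\lambda$. So with probability at least $0.99$ there are at most $0.01\,\varepsilon p^2kd$ of them. In that case
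$$d_{pk}(G[U])\le d_{pk}(G'[U])+2q+0.02\,\varepsilon pd\le d_{pk}(G'[U])+0.15\,\varepsilon pd.$$

Suppose that the three events hold. If $d_k(G)\ge d$, then $d_{pk}(G[U])\ge(1-0.12\,\varepsilon)pd$ and the algorithm accepts. If $d_k(G)<(1-\varepsilon)d$, then $d_{pk}(G[U])\le(1-0.75\,\varepsilon)pd$ and it rejects. ∎

The final search is exhaustive and is not polynomial in general. It is fast in the regime of social graphs.

**Corollary 1.** *Let $\gamma,\delta,\varepsilon$ be constants, $k=\lceil\delta\sqrt n\rceil$ and $m=O(n\log n)$. Detection can be solved with $O(\log^2n\,(\log\log n)^4)$ bits, polylogarithmic time per edge, and $n^{o(1)}$ time after the stream.*

*Proof.* Here $\lambda=O(\log\log n)$, $s=O(\lambda^4\log n)$ and $pk=O(\lambda^2)$. The search examines at most $(2s+1)^{pk}=n^{o(1)}$ sets. ∎

## 5 Space lower bounds

**Theorem 3.** *There is a constant $\varepsilon_0>0$ with the following property. If $\gamma\le0.9$, $m\ge4kd$, $n\ge2m/d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0\ln^{-6}(e/\gamma)$, then detection requires*
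$$\Omega\Big(\frac{m}{\varepsilon^4d^2\,\ln^{13}(1/(\gamma\varepsilon))}\Big)\text{ bits.}$$

At $\varepsilon=d^{-1/2}$, the bound is the size of the whole graph, up to logarithms.

The proof uses one-way communication. Alice holds many random sign vectors. Bob holds an index and a list of thresholds, which may or may not be correlated with the indexed vector. Section 5.1 shows that a short message cannot reveal the correlation. Section 5.2 turns the correlation into a difference of density.

### 5.1 A test that needs a long message

Let $t\le K$ be large powers of two. Put $R=K/4$, $L=\ln K$ and $\omega=\sqrt{20L}$, and assume $t\ge80L$.

Split $[K]$ into $t$ equal groups. Let $M$ be a random $R\times K$ matrix with independent rows. Independently in each group, a row has one nonzero entry, which is a uniform sign at a uniform position. Write $u_r(x)=(Mx)_r/\sqrt t$.

Let $\nu$ be the probability density proportional to $(\sin(\theta/4)/\theta)^4$. It has finite variance. Its characteristic function $\hat\nu$ is proportional to the fourfold convolution of the indicator of $[-1/4,1/4]$. So $\hat\nu$ is nonnegative and vanishes outside $[-1,1]$.

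Given $x\in\{\pm1\}^K$ and $M$, draw $\theta_1,\dots,\theta_R$ independently, in one of two ways.

- **No:** $\theta_r$ has density $\nu(\theta)$.
- **Yes:** $\theta_r$ has density $\nu(\theta)\big(1-\cos\omega(\theta-u_r(x))\big)$.

The second function is a density because $\hat\nu(\omega)=0$. The test is an analogue of hidden hypermatching [VY11], with parities replaced by periodic labels as in continuous LWE [BRST21].

**Lemma 5.** *The means $F_{\rm No}$ and $F_{\rm Yes}$ of $|u_r(x)-\theta_r|$ do not depend on $x$. They are $O(1)$, and $F_{\rm Yes}-F_{\rm No}\ge c/L$.*

*Proof.* For every $x$, the variable $u_r(x)$ is a normalized sum of $t$ independent signs. The Yes density is at most $2\nu$. This proves the first two claims.

Let $Z=\theta_r-u_r(x)$ under the No law. Its characteristic function is $\varphi(\zeta)=\hat\nu(\zeta)\cos^t(\zeta/\sqrt t)$. It vanishes outside $[-1,1]$ and is at least $\hat\nu(\zeta)/2$ inside. Using $|Z|=\frac1\pi\int_{\mathbb R}(1-\cos\xi Z)\,\xi^{-2}d\xi$ and $\varphi(\omega)=0$, we obtain
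$$F_{\rm Yes}-F_{\rm No}=-\mathbb E\big[|Z|\cos\omega Z\big]=\frac1\pi\int_{-1}^1\frac{\varphi(\zeta)}{(\omega-\zeta)^2}\,d\zeta\ge\frac c{\omega^2}.\qquad∎$$

**Lemma 6.** *Let $x_1,\dots,x_N\in\{\pm1\}^K$ be independent and uniform, and let $\Pi$ be a function of them with at most $NK/1000$ bits. Let $i\in[N]$ be uniform, and draw $(M,\theta)$ for the vector $x_i$. For large $K$, the Yes and No laws of $(\Pi,i,M,\theta)$ are within total variation distance $0.1$.*

*Proof.* We follow the usual proof of the leftover hash lemma. The likelihood ratio of Yes to No for a vector $x$ is $\psi_x=\prod_r(1-\cos\omega(\theta_r-u_r(x)))$. Since $\hat\nu(\omega)=\hat\nu(2\omega)=0$,
$$\mathbb E_{\rm No}\,\psi_x\psi_{x'}=\Big(1+\tfrac12\,\mathbb E\cos\omega(u_1(x)-u_1(x'))\Big)^R.$$
Suppose that $x$ and $x'$ differ on a fraction $\delta_j$ of group $j$, and on a fraction $\delta$ overall. As $2\omega/\sqrt t\le1$,
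$$0\le\mathbb E\cos\omega(u_1(x)-u_1(x'))=\prod_{j=1}^t\Big(1-\delta_j\big(1-\cos\tfrac{2\omega}{\sqrt t}\big)\Big)\le e^{-\omega^2\delta}.$$
Hence $\mathbb E_{\rm No}\psi_x\psi_{x'}\le1+2/K$ when $\delta\ge1/10$. In all cases it is at most $1.5^R\le e^{0.11K}$.

Let $\rho$ be the law of $x_i$ given $(\Pi,i)$, and $\kappa$ its relative entropy to the uniform law. The vectors are independent, so
$$\mathbb E\kappa=\frac1N\sum_jI(x_j;\Pi)\le\frac{H(\Pi)}N.\tag{4}$$
Let $\rho'$ be the restriction of $\rho$ to the points of mass at most $e^{K/20}2^{-K}$. The negative terms in the sum defining $\kappa$ total at least $-1$. So the removed mass is at most $20(\kappa+1)/K$.

By Hoeffding's inequality, the pairs with $\delta<1/10$ have $\rho'\times\rho'$ mass at most $e^{0.05K-0.32K}$. Therefore
$$\mathbb E_{\rm No}\Big(\sum_x\rho'(x)(\psi_x-1)\Big)^2\le\frac2K+e^{-0.16K}.$$
Given $(\Pi,i)$, the distance is at most the removed mass plus the square root of this quantity. By (4), its average is at most $0.02+o(1)$. ∎

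### 5.2 From vectors to a graph

Assume that $d$ is large, and let $k_0$ be the largest power of two at most $k/20$. The construction takes powers of two $T\le K\le k_0$, a strength $0<\alpha\le1$, and a target $\mathcal E^*\in[0,4]$. We require $K/t\le0.9/\gamma$. Define $\gamma_0$ and $\beta$ by
$$\beta=\frac{\gamma_0k_0^2}{40},\qquad\frac{\gamma_0k^2}2+\beta\,\mathcal E^*=\frac{kd}2.$$
Then $d/2\le\gamma_0k\le d$ and $\beta=\Theta(kd)$.

**Gadgets.** The graph has $Q=\lfloor m/(kd)\rfloor$ disjoint gadgets, each on the node set $[k]\times\{\pm1\}$. Alice has $N=QT$ vectors. Each gadget receives $T$ of them, as the columns of a $K\times T$ matrix $X$. Bob's index selects a gadget and a column $x^*=X_a$ of its matrix.

Let $H$ be a symmetric Hadamard matrix of order $T$, and $H_a$ its $a$-th column. Alice stores $XH$, which superposes all her vectors and satisfies $XHH_a=Tx^*$. Hadamard encodings are used similarly in lower bounds for cut sketches [CLLTWZ24].

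Call a gadget *flat* if all entries of $\alpha XH$ lie in $[-1,1]$. If $\alpha\sqrt{10T\ln K}\le1$, Hoeffding's inequality shows that a given gadget is flat with probability at least $1-2K^{-3}$. Alice puts no edge in a gadget that is not flat.

**Weights.** Choose disjoint blocks $I_y,I_x,I_z\subset[k]$ of size $k_0$. Cut them into $T$, $K$ and $R$ equal classes, respectively. Let $\bar\theta_r$ be $\theta_r$ clipped to $[-\sqrt t,\sqrt t]$. Define symmetric $k\times k$ matrices $\Gamma$ and $B$ by the following table. Elsewhere, $\Gamma=1$ and $B=0$.

| Classes of the two indices | $\Gamma$ | $B$ |
|---|---|---|
| $j$ and $j'$ of $I_y$ | $1$ | $4H_{aj}H_{aj'}$ |
| $l$ of $I_x$, $j$ of $I_y$ | $1$ | $\alpha(XH)_{lj}$ |
| $r$ of $I_z$, $l$ of $I_x$ | $(K/t)\lvert M_{rl}\rvert$ | $(K/t)M_{rl}$ |
| $r$ of $I_z$, $j$ of $I_y$ | $1$ | $-\bar\theta_rH_{aj}/\sqrt t$ |

For $v\ne v'$, the pair $(v,\sigma),(v',\sigma')$ has weight
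$$\gamma_0\big(\Gamma_{vv'}+\sigma\sigma'B_{vv'}/40\big).$$
In a flat gadget this lies in $[0,1]$, since $|B|\le4\Gamma$ and $\gamma_0\Gamma\le0.9$ entrywise. Alice is responsible for the pairs between $I_x$ and $I_y$, in every flat gadget. Bob is responsible for all other pairs, in the selected gadget only.

**Edges.** In each gadget, each player replaces their weights by a simple graph on their own pairs. They choose it so that every node set has its weight preserved within $Ck\sqrt d$. Independent rounding achieves this with probability at least $3/4$, by Bernstein's inequality and a union bound over $4^k$ sets, because the total weight is $O(kd)$.

Alice also keeps her degrees at most $d/4$. Her weighted degrees are at most $2\gamma_0k_0\le d/10$, so deleting the excess edges after rounding removes at most $2k\sqrt d$ edges in expectation. A graph with both properties therefore exists. The whole graph has $2kQ\le 2m/d$ nodes and at most $Qkd/4+3kd\le m$ edges.

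**The value of a set.** Let $S$ be a set of nodes. In the selected gadget, let $c_v$ be the sum and $\xi_v$ the difference of the indicators of $(v,+1)\in S$ and $(v,-1)\in S$. We use the following class averages:

- $y,x,z$ are the averages of $\xi$ on the classes of $I_y,I_x,I_z$;
- $w$ is the average of $c-1$ on the classes of $I_x$;
- $c'$ is the average of $c$ on the classes of $I_z$.

Since $|\xi_v|+|c_v-1|=1$, we have $|x_l|+|w_l|\le1$. Put $\mu=\langle y,H_a\rangle/T$ and $D_{rl}=|M_{rl}|-t/K$. Define
$$\mathcal E(S)=2\mu^2+\frac{\alpha}{KT}\,x^TXHy+\frac1{R\sqrt t}\sum_rz_r\big(u_r(x)-\bar\theta_r\mu\big)+\frac{40}{Rt}\,c'^TDw.\tag{5}$$

**Lemma 7.** *Suppose that the selected gadget is flat. Every set $S$ of $k$ nodes satisfies*
$$|E[S]|\le\frac{kd}2+\beta\,(\mathcal E(S)-\mathcal E^*)+Ck\sqrt d.$$
*If $S$ lies inside the selected gadget, the reverse inequality holds with $-C$ in place of $C$.*

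*Proof.* Suppose that $S$ has $j$ nodes in the selected gadget. Their weight is $\frac{\gamma_0}2(c^T\Gamma c+\xi^TB\xi/40)$, up to a diagonal term $O(d)$. The rows of $D$ sum to zero, so this expression equals $\gamma_0j^2/2+\beta\,\mathcal E(S)$. Rounding changes it by $O(k\sqrt d)$. For $j=k$, both claims follow.

In general, the other nodes of $S$ span at most $(k-j)d/8$ edges. The convex function $\gamma_0j^2/2+(k-j)d/8$ is largest on $[0,k]$ at $j=k$, which gives the upper bound. ∎

The next lemma shows that the best set is essentially determined by $x^*$. Let
$$F=\frac1R\sum_r|u_r(x^*)-\bar\theta_r|.$$

**Lemma 8.** *Suppose that the selected gadget is flat. Some set of $k$ nodes inside it has $\mathcal E(S)=2+\alpha+F/\sqrt t$. If $\|M\|^2,\|D\|^2\le400\,tL$, then every set has*
$$\mathcal E(S)\le2+\alpha+\frac F{\sqrt t}+\frac{CL}{\alpha t}.$$

*Proof.* For the first claim, take one node from each pair $(v,\pm1)$, so that $w=0$. Choose them so that $y=H_a$, $x=x^*$, and $z_r$ is the sign of $u_r(x^*)-\bar\theta_r$.

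For the second claim, note that (5) is unchanged when $x,y,z$ are all negated. So we may assume $\mu\ge0$. Replacing $y$ by $H_a$ changes the second and third terms by at most $\|y-H_a\|_1/T=1-\mu$ each. It raises the first term by $2(1-\mu^2)\ge2(1-\mu)$. So we may assume $y=H_a$.

Let $\delta=1-\langle x,x^*\rangle/K$. Then $\|x-x^*\|_2^2\le2\delta K$. Also $\|w\|_2^2\le\|w\|_1\le\delta K$, since $|w_l|\le1-|x_l|$. Using $\|z\|_2,\|c'\|_2\le2\sqrt R$ and the two norm bounds, we get
$$\mathcal E(S)\le2+\alpha(1-\delta)+\frac F{\sqrt t}+C\sqrt{\frac{L\delta}t}.$$
Maximize over $\delta$. ∎

### 5.3 Proof of Theorem 3

Let $\ell=\ln(1/(\gamma\varepsilon))$. If $\varepsilon_0$ is small enough, then $\ell$ is as large as we wish and $\ell\le\varepsilon^{-1/6}$. We choose the parameters as follows.

- $t$ is the largest power of two at most $1/(\varepsilon^2\ell^3)$.
- $K/t$ is the largest power of two at most $0.9/\gamma$.
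- $\alpha=L^3/\sqrt t$.
- $T$ is the largest power of two at most $t/(10L^7)$.
- $\mathcal E^*=2+\alpha+(F_{\rm Yes}+F_{\rm No})/(2\sqrt t)$.

We have $L\le2\ell$ and $t\ge\ell^9/2\ge10L^7$. So $T$ exists, $\alpha\le1$ and $\alpha\sqrt{10TL}\le1$. Since $\varepsilon^{-2}\le d$, we also have $K\le k/\ell^3\le k_0$. The requirements of Sections 5.1 and 5.2 are met.

In both the Yes and the No case, the following events hold together with probability at least $0.95$.

1. The selected gadget is flat.
2. $\|M\|^2,\|D\|^2\le400\,tL$. Each matrix has independent rows of squared norm at most $t$, with second moment matrix at most $(t/K)I$. By (1), its squared norm has mean at most $2tL$, and Markov's inequality applies.
3. $F$ is within $C/\sqrt t$ of $F_{\rm Yes}$ or $F_{\rm No}$, according to the case. Its variance is $O(1/R)$, and clipping changes its mean by at most $\mathbb E\theta_r^2/\sqrt t$.

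Assume these events. The errors $C/\sqrt t$ in $F$ and $CL/(\alpha t)=C/(L^2\sqrt t)$ in Lemma 8 are small compared with the gap of Lemma 5. So in the Yes case, some $k$-set inside the selected gadget has $\mathcal E(S)\ge\mathcal E^*+c/(L\sqrt t)$. In the No case, every set has $\mathcal E(S)\le\mathcal E^*-c/(L\sqrt t)$.

Now $1/(L\sqrt t)\ge\varepsilon\sqrt\ell/2$, whereas the error in Lemma 7 is $Ck\sqrt d\le C\varepsilon kd$. As $\ell$ is large, the Yes graph has $d_k\ge d$ and the No graph has $d_k<(1-\varepsilon)d$.

Let Alice run a detection algorithm on her edges and send its state to Bob, who continues on his edges. The acceptance probabilities in the two cases differ by at least $2\cdot0.95\cdot\frac23-1>0.1$. This remains true for some fixing of the algorithm's random bits. By Lemma 6, the state must have more than
$$\frac{QTK}{1000}\ge c\,\frac m{kd}\cdot\frac t{L^7}\cdot\frac t\gamma\ge\frac{c\,m}{\varepsilon^4d^2\ell^{13}}$$
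bits. ∎

## 6 Reconstructing a dense subgraph

**Theorem 4.** *(a) For all parameters, a Reservoir of $O(m\ln n/(\varepsilon^2d))$ edges suffices for reconstruction.*

*(b) If $\gamma\le0.9$, $m\ge4kd$, $n\ge2m/d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$, then reconstruction requires*
$$\Omega\Big(\frac md\,\max\Big\{1,\ \frac1{\varepsilon^2\ln k}\Big\}\Big)\text{ bits.}$$

*Proof.* (a) This is the standard argument for edge sampling [MTVV15, EHW16]. Output a $k$-set with the most edges in the Reservoir. Either the Reservoir holds the whole graph, or its sampling rate $q$ is at least $C\ln n/(\varepsilon^2d)$. Let $e^*\ge kd/2$ be the optimum. By Chernoff's bound for sampling without replacement, the count of a given $k$-set is within $\varepsilon qe^*/2$ of its mean, except with probability $n^{-2k}$. A union bound concludes.

(b) Use the graph of Section 5.2 without the block $I_z$, so that the last two terms of (5) disappear. Take $K=k_0$, $\alpha=C_1\varepsilon$ for a large constant $C_1$, and $\mathcal E^*=2+0.9\alpha$. Let $T$ be the largest power of two with $T\ge1$ and $\alpha\sqrt{10T\ln K}\le1$, or $T=1$ if there is none. Then $T\le K$, because $\varepsilon^{-2}\le d$. For small $\varepsilon_0$, we have $\alpha\le1$, and the selected gadget is flat with probability at least $0.99$.

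Assume that it is flat. The proof of Lemma 8 gives a $k$-set inside the gadget with $\mathcal E(S)=2+\alpha$. It also shows that every set has
$$\mathcal E(S)\le2+\alpha\,|\langle x,x^*\rangle|/K.$$
When $C_1$ is large, Lemma 7 has two consequences. A $\gamma$-clique of size $k$ exists, and every correct output has $|\langle x,x^*\rangle|\ge0.8K$.

So, after fixing the algorithm's random bits, Bob computes such an $x$ from Alice's message $\Pi$ and his index, with probability at least $0.6$. If $x^*$ were independent of his view, the probability would be at most $2e^{-0.32K}$. The data processing inequality gives
$$\mathbb E\kappa\ge0.6\,(0.32K-\ln2)-\ln2\ge K/10,$$
with $\kappa$ as in (4). Hence $H(\Pi)\ge QTK/10=\Omega(Tm/d)$. ∎

## 7 Dynamic graphs

Algorithm Detect chooses $U$ before the stream begins. It only needs to recover $G[U]$ when that graph has at most $s$ edges. We assume that the stream is fixed in advance.

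**Corollary 2.** *The space bound of Theorem 2 also holds in each of the following settings.*

1. *The stream has insertions and deletions, and the final graph is simple with at most $m$ edges.*
2. *The graph is defined by a sliding window. Each window has at most $m$ edges, all distinct, and timestamps have $O(\log n)$ bits.*

*In the second setting, each window is decided correctly with probability $2/3$. With $O(\log(2W))$ times more space, $W$ given windows are all decided correctly with probability $2/3$.*

*Proof.* If $p\ge1$, take $U=V$ and $s=m$ below.

For deletions, identify the pairs of nodes with distinct nonzero elements of a prime field of size $O(n^2)$. Maintain the first $2s$ power sums of the edges of $G[U]$. By the Vandermonde determinant, they determine any set of at most $s$ edges.

For windows, keep the last $s$ edges with both ends in $U$, with their timestamps. They include all the sampled edges of the current window whenever there are at most $s$ of these. For $W$ windows, take the majority over $O(\log(2W))$ independent copies. ∎
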